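\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{A Short Convergence Proof for\\ Distributionally Outlier-Robust Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally outlier-robust federated learning (DOR-FL) trains a shared model against the worst mixture of clients, each of which solves an inner maximization only to accuracy $\epsilon$. The main theorem of Wang, Yi, Konti, Zavlanos and Johansson bounds its expected optimality gap after $T$ rounds by $\mathcal{O}(T^{-1/2}+\epsilon)$. We give a short, self-contained proof for the same algorithm, assumptions and step sizes. The value and gradient computed by a client define an affine lower bound on its robust loss, however inaccurate the inner solution is. One telescoping inequality and a scalar variance bound then give the rate. The minimax theorem, Danskin's theorem, and all estimates of the bias and noise of the model gradient are avoided. The proof also covers inner maximizers on the boundary of the sample space, where a step of the original argument fails.
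\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains one model from data that remain with its clients \cite{mcmahan}. Since the clients' distributions differ, agnostic FL \cite{mohri} minimizes the loss under their worst mixture. Wang et al.\ \cite{wang} add protection against distribution shifts and outliers through an unbalanced Wasserstein penalty. Their algorithm, DOR-FL, is a stochastic descent--ascent method in which each client perturbs its sample by approximately solving a maximization problem. Their main result \cite[Theorem~1]{wang} is the rate $\mathcal{O}(T^{-1/2}+\epsilon)$.

The proof in \cite{wang} views the client updates as biased estimates of the true gradients. It passes to a duality gap by the minimax theorem and splits this gap into two regret terms and two error terms. It then identifies the true model gradient by Danskin's theorem and divides each error term into bias and noise. The resulting six quantities are bounded separately.

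In this paper, we prove the theorem without ever differentiating the robust objective. We track the squared distance from the current model and weights to an optimal model and a vertex of the simplex. In the increment of this distance, each client's value and gradient combine into one affine function, evaluated at the optimal model. That function lies below the client's robust loss. The gradients therefore disappear before any expectation is taken, and only bounded scalar losses remain to be averaged.

The closest analyses are \cite{wang}, which contains the only proof of this theorem that we know, and \cite{mohri}, which treats unbiased gradients without an inner problem. General results on stochastic saddle-point problems \cite{nemirovski} and on group distributionally robust optimization \cite{soma,haghtalab} also assume unbiased gradients, so they do not apply directly. More recently, Liu et al.\ \cite{liu1,liu2} established convergence of related federated algorithms with inexact inner solutions. They study a different objective on a compact sample space, and we make no comparison with their proofs.

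Our tools are classical, and the contribution lies in combining them so that most of the original analysis becomes unnecessary. That an approximate maximizer yields an affine lower bound is a basic idea of $\varepsilon$-subgradient and inexact-oracle methods \cite{larsson,devolder}; see \cite{honguyen} for approximate maximizers in online robust optimization. The telescoping step is that of projected gradient methods \cite{zinkevich,nemirovski}, and adding the two players' inequalities is standard in learning in games \cite{freund}. Comparison with one fixed optimal model appears in \cite{soma}. The passage from sampled to expected losses is the online-to-batch argument \cite{cesa}; a related loss-by-loss analysis of a maximum is given in \cite{shalev}.

Section~\ref{sec:problem} recalls the problem. Section~\ref{sec:alg} describes the algorithm and states its guarantee. Section~\ref{sec:example} gives an example that delimits this guarantee, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

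\section{Problem Statement}\label{sec:problem}

We work in the setting of \cite{wang}. The model $\theta$ ranges over a compact convex set $\Theta$, and samples lie in a convex set $\Xi$, which may be unbounded. Both are subsets of Euclidean spaces. Client $i\in\{1,\dots,N\}$ holds finitely many data points in $\Xi$, with empirical distribution $\hat\PP_i$. Let $L(\theta,\xi)$ be the loss minus the outlier score, and let $c(\xi,\zeta)\ge0$ be the transportation cost. Given penalty parameters $\rho,\beta>0$, put $\tau=\rho\beta$ and
\begin{align*}
u(\theta,\xi,\zeta)=L(\theta,\xi)-\rho c(\xi,\zeta),\qquad
F(\theta,\zeta)=\sup_{\xi\in\Xi}e^{u(\theta,\xi,\zeta)/\tau},\qquad
H_i(\theta)=\EE_{\zeta\sim\hat\PP_i}[F(\theta,\zeta)].
\end{align*}
With $\Lambda$ the probability simplex in $\mathbb{R}^N$, the problem is
\begin{align}\label{eq:problem}
H^*=\min_{\theta\in\Theta}\max_{\lambda\in\Lambda}H(\theta,\lambda),
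\qquad H(\theta,\lambda)=\sum_{i=1}^N\lambda_iH_i(\theta).
\end{align}
We fix a minimizer $\theta^*$ and note that $\max_{\lambda\in\Lambda}H(\theta,\lambda)=\max_jH_j(\theta)$. The convergence theorem is a statement about \eqref{eq:problem}, so the derivation of this problem from the unbalanced Wasserstein penalty is not needed.

\section{Algorithm}\label{sec:alg}

\subsection{Algorithm Description}

DOR-FL \cite[Algorithm~1]{wang} starts from any point of $\Theta\times\Lambda$. In round $t=1,\dots,T$, the model is $\theta_t$ and the weight vector is $\lambda_t=(\lambda_{1,t},\dots,\lambda_{N,t})$. Client $i$ draws $\hat\zeta_{i,t}\sim\hat\PP_i$ independently of earlier rounds. It finds a point $z_{i,t}\in\Xi$ within distance $\epsilon$ of a maximizer of $u(\theta_t,\cdot,\hat\zeta_{i,t})$ over $\Xi$, and computes
\begin{align}\label{eq:client}
g^\lambda_{i,t}=e^{u(\theta_t,z_{i,t},\hat\zeta_{i,t})/\tau},\qquad
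g^\theta_{i,t}=\frac{g^\lambda_{i,t}}{\tau}\,\nabla_\theta L(\theta_t,z_{i,t}).
\end{align}
The server averages the local models $\theta_t-\eta_\theta g^\theta_{i,t}$ with weights $\lambda_{i,t}$, takes an ascent step in the weights, and projects. Writing $g^\theta_t=\sum_i\lambda_{i,t}g^\theta_{i,t}$ and $g^\lambda_t=(g^\lambda_{1,t},\dots,g^\lambda_{N,t})$, this gives
\begin{align}\label{eq:server}
\theta_{t+1}=\Proj_\Theta(\theta_t-\eta_\theta g^\theta_t),\qquad
\lambda_{t+1}=\Proj_\Lambda(\lambda_t+\eta_\lambda g^\lambda_t).
\end{align}
The output is $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

\subsection{Convergence Analysis}

We use the five assumptions of \cite{wang}, with the same numbering.

\begin{assumption}\label{as:convex}
Each $L(\cdot,\xi)$ is convex, and each $L(\theta,\cdot)$ is concave.
\end{assumption}
\begin{assumption}\label{as:diam}
The diameters of $\Theta$ and $\Lambda$ are at most $D_\theta$ and $D_\lambda$.
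\end{assumption}
\begin{assumption}\label{as:bound}
On $\Theta\times\Xi$, we have $|L|\le B_1$ and $\|\nabla_\theta L\|\le B_2$.
\end{assumption}
\begin{assumption}\label{as:cost}
Each $c(\cdot,\zeta)$ is strongly convex.
\end{assumption}
\begin{assumption}\label{as:smooth}
The gradients $\nabla_\theta L$ and $\nabla_\xi u$ exist and are Lipschitz in $\xi$, with constants $L_{\theta\xi}$ and $L_\xi$, respectively.
\end{assumption}

Set $K=e^{B_1/\tau}$, $D^2=D_\theta^2+D_\lambda^2$ and $G^2=K^2(N+B_2^2/\tau^2)$. Since $u\le B_1$, we have
\begin{align}\label{eq:bounds}
0<F\le K,\qquad \|g^\theta_t\|^2+\|g^\lambda_t\|^2\le G^2 .
\end{align}
The next lemma says that each client computes an affine lower bound on its sampled robust loss, and that this bound is nearly tight at the current model.

\begin{lemma}\label{lem:model}
Under Assumptions~\ref{as:convex}--\ref{as:smooth}, there is a constant $\kappa$, depending only on the problem and not on $T$ or $\epsilon$, such that for all $i$, $t$ and $\theta\in\Theta$,
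\begin{align}
g^\lambda_{i,t}+\langle g^\theta_{i,t},\theta-\theta_t\rangle&\le F(\theta,\hat\zeta_{i,t}),\label{eq:lower}\\
g^\lambda_{i,t}&\ge F(\theta_t,\hat\zeta_{i,t})-\kappa\epsilon.\label{eq:tight}
\end{align}
\end{lemma}

From the lemma we obtain \cite[Theorem~1]{wang}. Both results are proved in the Appendix.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:convex}--\ref{as:smooth}, DOR-FL with $\eta_\theta=\eta_\lambda=1/\sqrt T$ satisfies
\begin{align}\label{eq:main}
\EE\Big[\max_{\lambda\in\Lambda}H(\bar\theta,\lambda)\Big]-H^*
\le\frac{D^2+G^2+2K\sqrt N}{2\sqrt T}+\kappa\epsilon
=\mathcal{O}(T^{-1/2}+\epsilon).
\end{align}
\end{theorem}

The expectation is left implicit in the statement in \cite{wang}, but it appears in the last inequality of that proof. As there, the maximum over $\lambda$ is inside the expectation.

One point of comparison needs care. The proof in \cite{wang} uses smoothness to bound the error in the inner optimal value by $L_\xi\epsilon^2$. This is valid when the inner maximizers are stationary points. In that case \eqref{eq:tight} is immediate, even for distributions of infinite support, with $KL_\xi\epsilon^2/(2\tau)$ in place of $\kappa\epsilon$. The same replacement then holds in \eqref{eq:main}, which improves the explicit bound of \cite{wang} and removes its term linear in $\epsilon$. However, a bounded concave function on a whole Euclidean space is constant. Hence $\Xi$ has a boundary whenever $L$ depends on $\xi$, and a maximizer on that boundary need not be stationary. Lemma~\ref{lem:model} includes this case.

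\section{Example}\label{sec:example}

The following example is not used in the proof. It shows that neither the term $\kappa\epsilon$ nor the expectation in \eqref{eq:main} is an artifact of our argument. For $a\ge1$, take $\rho=\beta=1$ and
\begin{align*}
\Theta=[-1,1],\quad \Xi=[-2,2]\times[0,1/a],\quad
L(\theta,\xi)=\theta\xi_1-a\xi_2,\quad c(\xi,\zeta)=\tfrac12\|\xi-\zeta\|^2 .
\end{align*}
Assumptions~\ref{as:convex}--\ref{as:smooth} hold with constants independent of $a$. For the data points $\zeta_\pm=(\pm1,0)$, the inner maximizer is $(\theta\pm1,0)$, and $F(\theta,\zeta_\pm)=e^{\theta^2/2\pm\theta}$.

First, let client~1 hold $\zeta_+$ and client~2 hold $\zeta_-$, so that $H^*=1$. Let $0<\epsilon\le1/a$. Client~2 solves its inner problem exactly. Client~1 returns $(\theta_t+1,\epsilon)$, which lowers its inner value by $\delta=a\epsilon+\epsilon^2/2$. Start at $\theta_1=\delta/2$ with weights $\frac12(1-\theta_1,1+\theta_1)$. The two values $g^\lambda_{i,1}$ are then equal and $g^\theta_1=0$, so the iteration \eqref{eq:server} never moves. For every $T$, the gap is
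\begin{align*}
e^{\theta_1^2/2+\theta_1}-1\ge a\epsilon/2 .
\end{align*}
Thus the order $\epsilon$ is sharp. Moreover, its coefficient cannot be bounded by the constants in the assumptions alone: for $a=1/\epsilon$, the gap stays above $1/2$ as $\epsilon\to0$. The explicit inequality that ends the proof in \cite{wang} therefore needs an extra hypothesis, such as stationarity, although the stated rate is correct.

Second, let a single client hold both points, with $\epsilon=0$ and $\theta_1=-1$. With probability $2^{-T}$ every sample is $\zeta_+$. The model then stays at $-1$, and the gap is $e^{1/2}\cosh1-1>0$. Hence the rate cannot hold on every sample path.

\section{Conclusion}\label{sec:conclusion}

We derived the convergence rate of DOR-FL from an affine lower bound, one telescoping inequality and a scalar variance estimate. Smoothness and strong convexity serve only to turn the inner solver's error in distance into an error in value. If the solver guarantees \eqref{eq:tight} directly, the same proof needs neither Assumptions~\ref{as:cost} and~\ref{as:smooth} nor concavity in $\xi$.

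\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:model}}

Write $\zeta=\hat\zeta_{i,t}$ and $z=z_{i,t}$. The function $\theta\mapsto e^{u(\theta,z,\zeta)/\tau}$ is convex and lies below $F(\cdot,\zeta)$. By \eqref{eq:client}, the left side of \eqref{eq:lower} is its tangent at $\theta_t$. This proves \eqref{eq:lower}.

For \eqref{eq:tight}, we will choose $\kappa\ge K$, so by \eqref{eq:bounds} we may assume $\epsilon\le1$. Let $z^*$ be a maximizer of $u(\theta_t,\cdot,\zeta)$ with $\|z-z^*\|\le\epsilon$. Comparing $z^*$ with $\zeta$ gives $c(z^*,\zeta)\le c(\zeta,\zeta)+2B_1/\rho$. Strongly convex functions have bounded sublevel sets, and there are finitely many data points $\zeta$. Hence $z^*$ and $z$ lie in a ball $\mathcal B$ that depends only on the problem. The finitely many functions $u(\theta^*,\cdot,\zeta)$ have Lipschitz gradients, so they share a Lipschitz constant $S$ on the bounded convex set $\Xi\cap\mathcal B$.

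Put $\Delta(\theta)=u(\theta,z^*,\zeta)-u(\theta,z,\zeta)$. Then $\Delta(\theta^*)\le S\epsilon$, and $\|\nabla\Delta\|\le L_{\theta\xi}\epsilon$ by Assumption~\ref{as:smooth}. Since $s\mapsto e^{s/\tau}$ is $(K/\tau)$-Lipschitz for $s\le B_1$,
\begin{align*}
F(\theta_t,\zeta)-g^\lambda_{i,t}\le\frac K\tau\,\Delta(\theta_t)\le\frac K\tau\,(S+L_{\theta\xi}D_\theta)\,\epsilon .
\end{align*}
Thus \eqref{eq:tight} holds with $\kappa=K\max\{1,(S+L_{\theta\xi}D_\theta)/\tau\}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\eta=1/\sqrt T$. For each client $j$, let $e_j$ be the $j$th vertex of $\Lambda$, and define
\begin{align*}
V_{j,t}=\|\theta_t-\theta^*\|^2+\|\lambda_t-e_j\|^2,\qquad
Y_{j,t}=F(\theta_t,\hat\zeta_{j,t})-\sum_{i=1}^N\lambda_{i,t}F(\theta^*,\hat\zeta_{i,t}).
\end{align*}
The projections in \eqref{eq:server} are nonexpansive. Expanding the squares and using \eqref{eq:bounds}, we get
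\begin{align*}
\frac{V_{j,t+1}-V_{j,t}}{2\eta}-\frac{\eta G^2}{2}
\le\sum_{i=1}^N\lambda_{i,t}\Big(g^\lambda_{i,t}+\langle g^\theta_{i,t},\theta^*-\theta_t\rangle\Big)-g^\lambda_{j,t}
\le\kappa\epsilon-Y_{j,t},
\end{align*}
where the second inequality is Lemma~\ref{lem:model}. Average over $t$. Since $V_{j,1}\le D^2$ and $V_{j,T+1}\ge0$, on every sample path and for every $j$,
\begin{align}\label{eq:path}
\frac1T\sum_{t=1}^TY_{j,t}\le R:=\frac{D^2+G^2}{2\sqrt T}+\kappa\epsilon .
\end{align}

Let $\EE_t$ denote expectation conditional on the rounds before $t$, which determine $\theta_t$ and $\lambda_t$. Then $\EE_tY_{j,t}=H_j(\theta_t)-H(\theta^*,\lambda_t)\ge H_j(\theta_t)-H^*$. Each $H_j$ is convex, being an average of suprema of convex functions. Therefore \eqref{eq:path} gives
\begin{align}\label{eq:gap}
H_j(\bar\theta)-H^*\le\frac1T\sum_{t=1}^T\EE_tY_{j,t}\le R+M_j,
\qquad M_j:=\frac1T\sum_{t=1}^T\big(\EE_tY_{j,t}-Y_{j,t}\big).
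\end{align}
The summands of $M_j$ are martingale differences, hence uncorrelated. Each has variance at most $K^2$, because $|Y_{j,t}|\le K$. Thus $\EE M_j^2\le K^2/T$, and
\begin{align*}
\EE\max_jM_j\le\Big(\sum_{j=1}^N\EE M_j^2\Big)^{1/2}\le K\sqrt{N/T}.
\end{align*}
Taking the maximum over $j$ in \eqref{eq:gap} and then the expectation yields \eqref{eq:main}. \qed

\end{document}
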